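\documentclass[reqno]{amsart}
\usepackage{a4wide,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lm}{Lemma}
\newtheorem{defi}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\Ims}{\mathrm{Im}_\Sigma(M)}
\newcommand{\eps}{\epsilon}
\begin{document}
\title[Recovering the contrast from generic edges]{Recovering the contrast from generic edges\\ in multi-modal geodesic image matching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{Multi-modal image matching, large deformation diffeomorphisms, identifiability, small divisors, generalized interval exchange, chess billiard}
\subjclass{Primary: 58D05; Secondary: 37E05, 49J45, 68U10}

\begin{abstract}
In multi-modal geodesic matching, a contrast change $\eta$ and a deformation $\phi$ act together on an image by $\eta\circ I\circ\phi^{-1}$. On a smooth image, one can imitate the other. We show that discontinuities separate them. In dimension $n\geq2$, consider piecewise smooth images whose edges are disjoint closed smooth hypersurfaces with nonvanishing jumps. For a dense $G_\delta$ set of such images, the transformed image determines a $C^{1,1}$ contrast change at every gray level occurring along an edge, whatever the bi-Lipschitz deformation. For almost every image in explicit one-parameter families with dense union, the determination is H\"older stable under a priori bounds. Small divisors produce true exceptions. For generic templates we deduce a necessary and sufficient condition for multi-modal matching to return a mono-modal geodesic in the limit of exact matching. The main tool is a quantitative rigidity lemma for Diophantine generalized interval exchanges.
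\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In order to compare images acquired with different devices, Vialard \cite{Via} enlarged the framework of \emph{large deformation diffeomorphisms} \cite{BMTY,TY} with a second group, which acts on the gray levels. A template $I$ is matched to a target by minimizing
\begin{equation}\label{model}
D(\Id,(\eta,\phi))^2+\frac1{\sigma^2}\|\eta\circ I\circ\phi^{-1}-I_{targ}\|_{L^2}^2 ,
\end{equation}
where $\phi$ is a diffeomorphism of the domain, $\eta$ is a diffeomorphism of $\R$, and $D$ is a product Riemannian distance. He obtained the geodesic equations and their Hamiltonian form for piecewise Lipschitz images. His derivation lemma was then extended to $BV$ functions in \cite{VS}. The output of the method is the initial momentum of the geodesic leading to $\phi$, on which statistics are performed \cite{VMYT}. This momentum is meant to describe the anatomy, while $\eta$ absorbs the modality.

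This presupposes that contrast and geometry can be told apart, a point which these works leave open. For smooth images they cannot. A contrast change supported on regular interior gray levels has the same effect as a motion of the level sets, and \eqref{model} shares the work between $\eta$ and $\phi$ according to the weights of the metric. A similar confusion of amplitude and phase is well known in the registration of curves \cite{CP}.

We prove that the other ingredient of \cite{Via}, the discontinuities, removes this ambiguity. We work in dimension $n\ge2$, with piecewise smooth images whose edges are disjoint closed smooth hypersurfaces carrying nonvanishing jumps. Let $\Lambda$ be the set of gray levels which occur along an edge or on the boundary of the domain. For a generic template, $\eta\circ I\circ\phi^{-1}$ determines a $C^{1,1}$ contrast $\eta$ on $\Lambda$, and on no interval outside $\Lambda$. Starting from any template in an explicit dense class, almost every small \emph{slide} of the edges gives a template for which
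\begin{equation}\label{stab}
\sup_\Lambda|\eta-\tilde\eta|\le C\,\|\eta\circ I\circ\phi^{-1}-\tilde\eta\circ I\circ\tilde\phi^{-1}\|_{L^2}^{\kappa},
\end{equation}
under a priori bounds on the transformations (Theorem \ref{main}). In the plane, a slide simply drags one side of each edge along the other. The exceptional parameters cannot be avoided: for a linearly shaded disc, \eqref{stab} holds exactly when the angle between the two shadings is Diophantine (Theorem \ref{disc}). Finally, let $\sigma\to0$ with a generic template. If $\Lambda$ contains all the gray levels of $I$, the limit deformations are minimal geodesics of the \emph{mono-modal} problem, whatever the contrast change and the weights. Otherwise, provided the admissible vector fields include the test functions, some pure contrast change produces a spurious deformation (Theorem \ref{energy}). To our knowledge these are the first identifiability and consistency results for the model \eqref{model}.

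The mechanism is the following. The set $R\subset\R^2$ of pairs of gray levels which face each other across an edge does not depend on $\phi$, and it is moved by $\eta\times\eta$. A product map which preserves $R$ commutes with the operation of moving horizontally, then vertically, between points of $\partial R$. For a strictly convex curve this operation is a circle map, the \emph{chess billiard} of John \cite{Joh} and Arnold \cite{Arn}; see \cite{NT}, and \cite{Duf} for the related instability of divergent diagrams. In that case qualitative rigidity is within reach of the classical arguments of Denjoy and Kopell \cite{Kop}. For an image, $\partial R$ is not convex and has crossings or corners. The dynamics is then discontinuous, as noted in \cite{NT}, and has square root singularities. We extract from it a generalized interval exchange with smooth branches. The linearization and rigidity theorems for such maps, for instance \cite{MMY,BT}, require them to be infinitely renormalizable. Our maps may combine periodic orbits, minimal sets and wandering intervals. We therefore prove a rigidity lemma which needs no classification of the dynamics. It builds on the distortion argument of Denjoy and Schwartz \cite{Sch} and on Kopell's idea. Its hypothesis is verified by a Borel--Cantelli argument in the spirit of \cite{Tsu,KH}.

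Section \ref{frame} sets the framework. Section \ref{rig} states the rigidity lemma and the main theorem. Section \ref{rec} deduces the theorem from the lemma, and Section \ref{min} applies it to the minimizers. The proof of the lemma is given after the conclusion, and two geometric facts are proved in the appendix.

\section{Framework and notations}\label{frame}

\subsection{The space of discontinuous images}

Let $n\ge2$, let $M\subset\R^n$ be a smooth bounded domain, and let $\Sigma\subset M$ be a nonempty compact smooth hypersurface without boundary, possibly disconnected. We denote by $U_k$ the components of $M\setminus\Sigma$.

\begin{defi}
$\Ims$ is the set of functions $I$ which are $C^\infty$ up to the boundary on each $U_k$, and whose two traces differ at every point of $\Sigma$. It is an open subset of $\prod_kC^\infty(\overline U_k)$. We denote the traces by $I^-<I^+$ and put
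$$R=(I^-,I^+)(\Sigma)\subset\R^2,\qquad \Gamma=\partial R,\qquad \Lambda=I^-(\Sigma)\cup I^+(\Sigma)\cup I(\partial M).$$
We call $R$ the \textbf{diagram} of $I$.
\end{defi}

For $n=2$ the diagram is a union of closed curves and $\Gamma=R$.

\begin{defi}
The image $I$ is \textbf{regular} if $\Gamma$ is parametrized by a continuous map $\gamma=(\gamma_1,\gamma_2)$, defined on a finite union $\mathcal C$ of circles, with the following properties.
\begin{enumerate}
\item If $n=2$, then $\mathcal C=\Sigma$, and $\gamma=(I^-,I^+)$ is an immersion whose multiple points are finitely many transversal double points.
\item If $n\ge3$, then $\gamma$ is injective and is a piecewise smooth immersion with finitely many corners. Near a point of $\Gamma$, the set $R$ is diffeomorphic to a half-plane or, at a corner, to the union of two transversal half-planes.
\item The critical points of each $\gamma_i$ are nondegenerate. At the corners its one-sided derivatives are nonzero and its values are pairwise distinct.
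\end{enumerate}
\end{defi}

\begin{defi}
Let $\psi_\theta$ be the flow of a smooth vector field on $\mathcal C$ which vanishes at the corners and is positive elsewhere, for some orientation of $\mathcal C$. A \textbf{slide} is a continuous family of regular images $I^\theta$, indexed by an open interval, such that the boundary of the diagram of $I^\theta$ is parametrized by $(\gamma_1,\gamma_2\circ\psi_\theta)$.
\end{defi}

For $n=2$ there are no corners, and the traces of $I^\theta$ are $I^-$ and $I^+\circ\psi_\theta$. The next proposition is proved in the appendix.

\begin{prop}\label{dense}
Regular images are dense in $\Ims$, and each of them belongs to a slide.
\end{prop}

\subsection{The space of deformations}

For $B\ge1$, let $\mathcal K_B$ be the set of $C^1$ maps $\eta:\R\to\R$ with $B^{-1}\le\eta'\le B$ and $\Lip(\eta')\le B$. Let $\mathcal G_B$ be the set of pairs $(\eta,\phi)$, where $\eta\in\mathcal K_B$ and $\phi$ is a $B$-bi-Lipschitz homeomorphism of $\overline M$ equal to the identity on $\partial M$. The union $\mathcal G$ of the $\mathcal G_B$ is a group.

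\begin{defi}
The image $I$ is \textbf{rigid} if $\eta=\Id$ on $\Lambda$ whenever $(\eta,\phi)\in\mathcal G$ and $\eta\circ I\circ\phi^{-1}=I$ a.e. It is \textbf{stable} if there is $\kappa>0$ such that, for every $B$, inequality \eqref{stab} holds with a constant $C=C(I,B)$ for all $(\eta,\phi),(\tilde\eta,\tilde\phi)\in\mathcal G_B$ for which the $L^2$ norm in \eqref{stab} is at most $1$.
\end{defi}

A stable image is rigid. Throughout, $c$ and $C$ are positive constants which may change from line to line. They may depend on $B$ and on the fixed data, but not on the transformations.

\section{Rigidity lemma}\label{rig}

Let $N$ be a finite union of oriented circles, of total length $|N|$. Points of different circles are at distance $1$. Let $E\subset N$ be a finite set with at least two points on each circle, and put $X=N\setminus E$. An \emph{exchange map} is an injective map $T:X\to N$ whose restriction to each component of $X$ extends to the closed arc as a $C^2$ map with positive derivative. These extensions are the \emph{branches} of $T$.

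\begin{defi}
A \textbf{tower} is an open arc $K$ together with an integer $q\ge1$, such that $K_j=T^jK\subset X$ for $0\le j\le q$ and $\sum_{j=0}^q|K_j|\le3|N|$. Its \textbf{width} is $\ell=\min_j|K_j|$. The map $T$ is \textbf{Diophantine} relative to a nonempty set $F\subset E$ if there are $c_*,A>0$ such that, for every tower and every $x\in K$,
\begin{equation}\label{dio}
\dist(T^qx,x)+\min\big\{|(T^q)'(x)-1|,\ \dist(x,F)\big\}\ge c_*\ell^A .
\end{equation}
\end{defi}

For a rotation this is the usual arithmetic condition. In general it allows periodic orbits, provided they are quantitatively hyperbolic and avoid $F$.

\begin{lm}\label{key}
Let $T$ be Diophantine relative to $F$. There is $\kappa>0$ with the following property. Let $h$ be a $C^1$ diffeomorphism of $N$ which fixes each point of $E$, preserves each component of $X$, and satisfies $\Lip(h')\le B$. Let $u(x)=h(x)-x$ be its signed displacement, measured in the components of $X$. If
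\begin{equation}\label{comm}
\big|u(Tx)-\big(T(hx)-T(x)\big)\big|\le\eps\qquad\text{for all }x\in X,
\end{equation}
then $|u|+|u'|\le C(T,F,B)\,\eps^\kappa$ on every circle of $N$ which meets $F$.
\end{lm}

The difference $T(hx)-T(x)$ is measured along the branch, so \eqref{comm} says that $h$ and $T$ commute up to $\eps$. The lemma is proved in Section \ref{pol}. Its application is our main result.

\begin{theo}\label{main}
Let $n\ge2$.
\begin{enumerate}
\item In every slide, $I^\theta$ is stable for almost every $\theta$. In particular, stable images are dense in $\Ims$.
\item Rigid images form a dense $G_\delta$ subset of $\Ims$.
\item For every $I\in\Ims$ and every nonempty open interval disjoint from $\Lambda$, there is a smooth pair $(\eta,\phi)\in\mathcal G$ with $\eta\circ I\circ\phi^{-1}=I$ such that $\eta$ is not the identity on this interval.
\end{enumerate}
\end{theo}

The condition $\phi=\Id$ on $\partial M$ is used only for the levels in $I(\partial M)$, which reduce to a point when the background is uniform.

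\section{Recovering the contrast}\label{rec}

\subsection{The exchange map of an image}

Fix a slide and a length element on $\mathcal C$. Let $N=\mathcal C\times\{1,2\}$, where the second copy has the orientation of $\mathcal C$ and the first has the opposite one. The \emph{level} of a point is $f(x,i)=(\gamma_i(x),i)\in\R\times\{1,2\}$. Define an orientation-reversing involution of $N$ by
$$\tau_\theta(x,1)=(\psi_\theta x,2),\qquad\tau_\theta(x,2)=(\psi_{-\theta}x,1).$$
The curve $\Gamma$ of $I^\theta$ consists of the pairs $(f(x),f(\tau_\theta x))$, with $x$ in the first copy. By the choice of orientations, $\tau_\theta=\Psi_\theta\circ\tau_0$, where $\Psi_\theta$ is the flow of a vector field $\xi\ge0$ on $N$ which vanishes only at the corners.

Let $F$ be the set of critical points of $f$, which we call \emph{folds}. Let $Z$ be the set of levels of the folds and corners. A \emph{gap} is a component of $f(N)\setminus Z$. Its preimage is a finite union of arcs, the \emph{sheets}, each mapped diffeomorphically onto the gap. Since $N$ has no boundary, there are as many increasing sheets as decreasing ones. A \emph{transfer} is the level-preserving homeomorphism between the closures of two sheets of opposite monotonicity over the same gap. It reverses the orientation.

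For each gap we fix two matchings between its increasing and its decreasing sheets. The \emph{lower} matching pairs any two sheets which meet in a fold at the lower end of the gap. The \emph{upper} matching does the same at the upper end. If these sheets have no fold at one of the ends, we take the two matchings equal. A transfer of the lower matching is smooth, with nonzero derivative, up to the lower end. Indeed, either the two sheets meet in a fold, and the transfer is $x\mapsto-x$ in a Morse chart, or $f$ has a nonzero derivative at the lower end of both. The same holds at the upper end for the upper matching.

A gap is \emph{mixed} if its two matchings differ. In each mixed gap choose a \emph{switch level}, and denote by $y$ the family of these levels. Let $E$ be the set of points whose level is in $Z$ or is a switch level. Define an involution $\rho$ of $X=N\setminus E$ by the transfers of the matchings, using the lower one below the switch level and the upper one above it. Then
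$$T_{\theta,y}=\tau_\theta\circ\rho$$
is an exchange map.

\subsection{Small divisors}

\begin{prop}\label{ae}
Almost every $\theta$ has the following two properties.
\begin{enumerate}
\item[(a)] For every choice of $y$, the map $T_{\theta,y}$ is Diophantine relative to $F$.
\item[(b)] No fold is fixed by a nonempty composition of maps $\tau_\theta\circ\rho'$ with $\rho'$ a transfer.
\end{enumerate}
\end{prop}

\begin{proof}
(b) Fix a fold $p$ and a finite sequence of transfers. Lift the maps $\tau_0\circ\rho'$ and extend them to increasing homeomorphisms of $\R$. There are countably many choices of sequences and lifts. The image of $p$ under the composition has the form $\Psi_\theta(k(\theta))$ with $k$ nondecreasing. Since $\xi(p)>0$, it equals a given lift of $p$ for at most one $\theta$.

(a) It suffices to let $\theta$ vary in a compact interval and $y$ in a compact box. The branches are then restrictions of finitely many smooth families $\Psi_\theta\circ\tau_0\circ\rho'$. We extend the maps $\tau_0\circ\rho'$ to diffeomorphisms of the line, as in Section \ref{pol}. All constants below are uniform in $\theta$ and $y$.

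Let $L$ be a large integer. Call $(\theta,y,K,q,x)$ a \emph{resonance} if $(K,q)$ is a tower of width at least $1/L$ for $T=T_{\theta,y}$, if $x\in K$, and if the left side of \eqref{dio} is at most $L^{-A}$. Write $x_j=T^jx$. We have $q\le CL$. By Lemma \ref{transport}(1) below, the derivative of $T^{j-i}$ on $K_i$ lies in $[c/L,CL]$ for $0\le i\le j\le q$.

\emph{The orbit leaves the corners.} Let $r_0>0$ be small and fixed, and suppose that $x_1,\dots,x_q$ are all within $r_0$ of corners. Then $x_0$ is within $2r_0$ of a corner. The points $x_j$ and $\rho x_j=\tau_\theta x_{j+1}$ have the same level, and distinct corners have distinct levels. So they are near the same corner. They lie on opposite sides of it, since $f$ has opposite monotonicity at these two points. As $T$ exchanges the two copies of $\mathcal C$, $q$ is even. Thus the orbit bounces between the two arcs of a single corner of $\Gamma$, and these arcs leave the corner into the same quadrant. For even $j<q$ we get $(T^2)'(x_j)=m_0+O(r_0)$, where $m_0>0$ is the ratio of the slopes of the two arcs, taken in an order independent of $j$. By transversality $m_0\ne1$. Hence $|(T^q)'(x)-1|\ge c$, and also $\dist(x,F)\ge c$. This is impossible for a resonance when $L$ is large. Consequently $\xi(x_j)\ge c$ for some $1\le j\le q$.

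\emph{There are polynomially many itineraries.} Let $m$ be the midpoint of $K$. Group the resonances according to $q$ and to the cube of a grid of mesh $L^{-5}$ which contains $(\theta,y,x,m)$. There are at most $CL^{A_0}$ groups, with $A_0$ independent of $A$. Fix one resonance in a group, keep its sequence of extended branches, and change $\theta$ and a starting point in $K$ by at most $L^{-5}$. The deviations $\Delta_j$ of the orbit satisfy
$$\Delta_{j+1}\le T'\,e^{C\Delta_j}\Delta_j+CL^{-5},$$
where $T'$ is evaluated on the unperturbed orbit. By induction $\Delta_j\le CL^{-3}$ and $\sum_j\Delta_j\le CL^{-2}$. So the derivatives of the partial compositions change by a bounded factor. By bounded distortion, the orbit of $m$ stays at distance at least $c/L$ from $E$, and $E$ moves by $O(L^{-5})$ within the group. All resonances in the group therefore use the same sequence of branches.

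\emph{Each group contains few parameters.} Let $g_\theta$ be the composition of these branches, and $d(\theta,x)=g_\theta(x)-x$, with the lift for which $d$ is small. On the square of side $L^{-5}$ in the variables $(\theta,x)$ attached to the group,
$$|\partial_xd|\le CL,\qquad|\partial_x^2d|\le CL^3,\qquad\partial_\theta d=\sum_{j=1}^q\xi(x_j)\,(T^{q-j})'(x_j)\ge c/L .$$
Cut the range of $x$ into at most $L^{A/2}$ intervals of length at most $L^{-A/2}$. Suppose that $|d|+|\partial_xd|\le L^{-A}$ at $(\theta,x)$ and at $(\theta',x')$, with $x,x'$ in the same interval. Then $|d(\theta,x')|\le CL^{3-A}$, so $|\theta-\theta'|\le CL^{4-A}$. Suppose instead that $|d|+\dist(\cdot,F)\le L^{-A}$ at two points of the square. Then $|x-x'|\le2L^{-A}$, so $|\theta-\theta'|\le CL^{2-A}$.

The set of $\theta$ which occur in some resonance thus has outer measure at most $CL^{A_0+4-A/2}$. Take $A=2A_0+12$. By the Borel--Cantelli lemma, almost every $\theta$ has no resonance for $L\ge L_0(\theta)$. Choosing $L=\max(L_0,\lceil1/\ell\rceil)$ gives \eqref{dio}.
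\end{proof}

\subsection{Rigidity of the diagram}

Fix $\theta$. We write $\tau=\tau_\theta$, we let $R$ be the diagram of $I^\theta$, and $d_H$ denotes the Hausdorff distance. Consider $\eta_1,\eta_2\in\mathcal K_B$ such that
\begin{equation}\label{haus}
d_H\big((\eta_1\times\eta_2)R,R\big)\le t ,
\end{equation}
with $t>0$ close enough to $0$. The map $\eta_i$ acts on the levels of the $i$-th copy of $\mathcal C$. The following lemma is proved in the appendix.

\begin{lm}\label{lift}
After adding to $\eta_1,\eta_2$ smooth functions of $C^2$ norm $O(\sqrt t)$, these maps fix each level in $Z$. The map $h:N\to N$ which preserves each sheet and satisfies $f\circ h=\eta_i\circ f$ on the $i$-th copy is then a $C^1$ diffeomorphism with $\Lip(h')\le C$. Its displacement $u$ satisfies
\begin{equation}\label{commtau}
\big|u(\tau x)-\big(\tau(hx)-\tau(x)\big)\big|\le Ct^{1/32}\qquad(x\in N).
\end{equation}
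\end{lm}

\begin{prop}\label{diagram}
If $\theta$ has the properties (a) and (b), there is $\kappa>0$, independent of $B$, such that \eqref{haus} implies $|\eta_i-\Id|\le Ct^\kappa$ on the $i$-th projection of $R$, for $i=1,2$.
\end{prop}

\begin{proof}
Call a quantity \emph{small} if it is at most $Ct^\kappa$ for some $\kappa>0$ independent of $B$, $\eta_1$ and $\eta_2$. Take $h$ from Lemma \ref{lift}. It commutes exactly with every transfer. To apply Lemma \ref{key} we must find switch levels at which $\eta_i-\Id$ is small. A small smooth correction of $\eta_i$ inside the gaps then fixes these levels exactly. It preserves the conclusions of Lemma \ref{lift}, with a small error in \eqref{commtau}.

Let $\mathcal O$ be the smallest $\tau$-invariant subset of $N$ which contains $f^{-1}(Z)$ and is a union of fibers of $f$. On each closed sheet, $f$ is Lipschitz and has a $\frac12$-H\"older inverse. So $u(x)$ is small if and only if $\eta_i-\Id$ is small at $f(x)$. By \eqref{commtau}, $u(x)$ is small if and only if $u(\tau x)$ is. Hence $u(x)$ is small for each fixed $x\in\mathcal O$.

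In every mixed gap which meets $f(\mathcal O)$, choose the switch level in $f(\mathcal O)$ and correct $\eta_i$ there. Call the other mixed gaps, and their sheets, \emph{exceptional}. We show that $\eta_i-\Id$ is small on the whole of an exceptional gap.

A \emph{cell} is an open arc which is disjoint from $\mathcal O$ and has both ends in $\mathcal O$. Two cells are equal or disjoint, and exceptional sheets are cells. Define an exchange map $\tilde T$ in the same way as $T$, except over the exceptional gaps. There we use no switch level, and we replace $\rho$ by the affine orientation-reversing maps between the sheets paired by the lower matching. The map $\tilde T$ sends cells to cells injectively. It satisfies \eqref{comm} with a small $\eps$ outside the exceptional sheets.

An exceptional gap is mixed, so one of its sheets $P$ ends at a fold. If $\tilde T^qP=P$ with $q\ge1$, the corresponding composition of transfers and $\tau$ fixes both ends of $P$, contrary to (b). Hence the cells $\tilde T^jP$ are pairwise disjoint, and none of them is exceptional for $j\ge j_0$. Put $P'=\tilde T^{j_0}P$. Its ends are in $\mathcal O$. So we can choose a small $\delta$ such that $\eps\le\delta^4$ and $|u|\le c_0\delta$ at both ends of $P'$, with $c_0$ as in Lemma \ref{kopell} below. If $|u|\ge\delta$ somewhere on $P'$, that lemma shows that all the disjoint arcs $\tilde T^jP'$ have length at least $c\delta$, which is absurd. So $u$ is small on $P'$. Going back through $j_0$ transfers and applications of $\tau$, it is small on $P$.

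We can now take the midpoints of the exceptional gaps as the remaining switch levels, and correct $\eta_i$ there. The resulting $y$ depends only on the image. The map $h$ fixes $E$ and satisfies \eqref{comm} for $T_{\theta,y}$, with a small $\eps$. By (a) and Lemma \ref{key}, $u$ is small on every circle of $N$ which contains a fold.

The levels of these circles cover both projections of $R$. For $n=2$, every circle contains a fold. For $n\ge3$, the outer boundary curve of a component of $R$ has the same projections as this component. The extrema of the coordinates on this curve are folds, because the corners are re-entrant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(1) Let $I=I^\theta$, with $\theta$ as in Proposition \ref{ae}. Composing with $(\tilde\eta,\tilde\phi)^{-1}$ and enlarging $B$, we may assume that $(\tilde\eta,\tilde\phi)$ is the identity. Let $\eps\ge\|\eta\circ I-I\circ\phi\|_{L^2}$ be positive. If $\eps$ is bounded, so is $\sup_\Lambda|\eta-\Id|$. We may therefore assume that $\eps$ is close to $0$. Put $t=C_1\eps^{2/(n+2)}$, with $C_1$ large.

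Let $x\in\Sigma$. Each side of $\Sigma$ in the ball $B(x,t)$ has measure at least $ct^n$. By Chebyshev's inequality, the two sides contain points $x^\pm$ such that $\phi(x^\pm)\notin\Sigma$ and $|\eta(I(x^\pm))-I(\phi(x^\pm))|\le t$. Thus
$$I(\phi(x^\pm))=\eta(I^\pm(x))+O(t).$$
These two values differ by at least $c$, while $|\phi(x^+)-\phi(x^-)|\le Ct$. So the points $\phi(x^\pm)$ lie on opposite sides of $\Sigma$, within $Ct$ of a point $x'\in\Sigma$. Since $\eta$ is increasing, $\eta(I^\pm(x))=I^\pm(x')+O(t)$. The same argument applies to $(\eta^{-1},\phi^{-1})$. Hence $d_H((\eta\times\eta)R,R)\le Ct$, and Proposition \ref{diagram} gives the estimate on $I^\pm(\Sigma)$. At a point $x\in\partial M$, which $\phi$ fixes, Chebyshev's inequality gives directly $\eta(I(x))=I(x)+O(t)$. So $I$ is stable. Density follows from Proposition \ref{dense}.

(2) For an integer $B$, consider the images $I$ for which some $(\eta,\phi)\in\mathcal G_B$ satisfies $\eta\circ I=I\circ\phi$ a.e. and $\max_\Lambda|\eta-\Id|\ge1/B$. By the Arzel\`a--Ascoli theorem they form a closed set. The union of these sets is the set of non-rigid images. Its complement is dense by (1).

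(3) By Sard's theorem the interval contains the support of a nonzero $s_0\in C_c^\infty(\R)$ which avoids the critical values of $I$. Then
\begin{equation}\label{imitate}
v_0=s_0(I)\,\nabla I/|\nabla I|^2
\end{equation}
is smooth with compact support in $M\setminus\Sigma$, and $\langle\nabla I,v_0\rangle=s_0(I)$. The flows of $s_0$ and $v_0$ therefore satisfy $\eta_t\circ I=I\circ\phi_t$.
\end{proof}

\subsection{The shaded disc}

Let $M\subset\R^2$ be the disc of radius $2$ and $\Sigma$ the unit circle. Choose a smooth function $b:[1,2]\to[0,2)$ which equals $r$ near $r=1$, vanishes only at $r=2$, and has $b'\ne0$ wherever $b\le1$. For $\alpha\in(0,\pi)$ define, in polar coordinates,
$$I_\alpha=r\cos\vartheta\quad(r<1),\qquad I_\alpha=3+b(r)\cos(\vartheta-\alpha)\quad(r>1).$$
Near $\Sigma$ both pieces are affine, and $\alpha$ is the angle between their gradients. This family is a slide, and $\Lambda=[-1,1]\cup[2,4]$. Recall that a real number $z$ is Diophantine if $|z-p/k|\ge ck^{-A}$ for some $c,A>0$ and all fractions $p/k$.

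\begin{theo}\label{disc}
The image $I_\alpha$ is rigid if and only if $\alpha/\pi$ is irrational. It is stable if and only if $\alpha/\pi$ is Diophantine.
\end{theo}

\begin{proof}
There are no mixed gaps, and $T^2$ is the rotation by $\pm2\alpha$ on each circle. A tower of width $\ell$ has $q\le C/\ell$. So (a) and (b) hold when $\alpha/\pi$ is Diophantine, and $I_\alpha$ is then stable. When $\alpha/\pi$ is irrational, the set $\mathcal O$ in the proof of Proposition \ref{diagram} is dense. An exact symmetry of $I_\alpha$ has $u=0$ on $\mathcal O$, and this uses neither (a) nor (b). So $I_\alpha$ is rigid.

Now let $\alpha=\pi p/k$, in a fixed compact subset of $(0,\pi)$. Fix a nonzero smooth function $W$ which is odd, $\pi$-periodic, and zero near $\pi\mathbb Z$. The vector field $w=W(2k\vartheta)\partial_\vartheta$ on $\Sigma$ is invariant under the reflections $\vartheta\mapsto-\vartheta$ and $\vartheta\mapsto2\alpha-\vartheta$. It thus projects through $I^-_\alpha$ and $I^+_\alpha$ to a smooth vector field $s_0$ supported in $\Lambda$. This field vanishes within $ck^{-2}$ of the levels $\pm1,2,3,4$.

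Near $\Sigma$, define $v_0$ by the two equations $\langle\nabla I^\pm_\alpha,v_0\rangle=s_0(I^\pm_\alpha)$, where $I^\pm_\alpha$ stand for the two affine functions. On $\Sigma$ the solution is $w$. Away from $\Sigma$ use \eqref{imitate}, and glue the two fields with a cutoff. The result is smooth, tangent to $\Sigma$ and zero near $\partial M$, and it satisfies $\langle\nabla I_\alpha,v_0\rangle=s_0(I_\alpha)$. So the flows satisfy $\eta_t\circ I_\alpha\circ\phi_t^{-1}=I_\alpha$, and $I_\alpha$ is not rigid.

We have $|\nabla I_\alpha|\ge c|I_\alpha-3|$ wherever $2\le I_\alpha\le4$. Hence the $C^2$ norms of $s_0$ and $v_0$ are bounded by a power of $k$, while $\max|s_0|\ge c$. There is thus an exponent $m$ such that, for $t=ck^{-m}$, we have $(\eta_t,\phi_t)\in\mathcal G_2$ and $\max_\Lambda|\eta_t-\Id|\ge ck^{-m}$. For any other angle $\alpha'$, this pair moves $I_{\alpha'}$ by at most $C|\alpha'-\pi p/k|$ in $L^2$. If $I_{\alpha'}$ is stable, we obtain $|\alpha'-\pi p/k|\ge ck^{-m/\kappa}$.
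\end{proof}

\section{Minimizing the energy functional}\label{min}

Let $V$ be a Hilbert space of vector fields on $\overline M$ which vanish on $\partial M$, continuously embedded in $C^1$. Let $S$ be a Hilbert space of vector fields on $\R$, continuously embedded in $C^2_b$. For $(v,s)\in L^2([0,1],V\times S)$, let $\phi^v$ and $\eta^s$ be the flows at time $1$. We use two standard facts \cite{TY,You}. On a bounded set of fields, $(\eta^s,\phi^v)$ stays in some $\mathcal G_B$. Weak convergence of the fields implies locally uniform convergence of the flows and their inverses, hence convergence of $\eta^s\circ I\circ(\phi^v)^{-1}$ in $L^2$. For weights $\lambda,\beta>0$, put
\begin{align*}
\mathcal E(v,s)&=\frac\lambda2\int_0^1\|v_t\|_V^2\,dt+\frac\beta2\int_0^1\|s_t\|_S^2\,dt,\\
\mathcal J_\sigma(v,s)&=\mathcal E(v,s)+\frac1{\sigma^2}\|\eta^s\circ I\circ(\phi^v)^{-1}-I^\sigma_{targ}\|^2_{L^2}.
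\end{align*}
By the second fact $\mathcal J_\sigma$ has minimizers, and we denote by $(v^\sigma,s^\sigma)$ any of them. We assume that the targets come from the model. That is, for the flows $(\eta^*,\phi^*)$ of some pair $(v^*,s^*)$,
$$\|I_{targ}^\sigma-\eta^*\circ I\circ(\phi^*)^{-1}\|_{L^2}=o(\sigma)\qquad(\sigma\to0).$$
A \emph{mono-modal geodesic} is a minimizer of $\int_0^1\|v_t\|_V^2\,dt$ under the constraint $I\circ(\phi^v)^{-1}=I\circ(\phi^*)^{-1}$. These geodesics, and therefore their momenta, do not depend on $\eta^*$, $S$, $\lambda$ or $\beta$.

\begin{theo}\label{energy}
Let $I\in\Ims$. Every sequence $\sigma\to0$ has a subsequence along which $(v^\sigma,s^\sigma)$ converges strongly. Moreover:
\begin{enumerate}
\item If $I$ is stable, then $\sup_\Lambda|\eta^{s^\sigma}-\eta^*|=O(\sigma^\kappa)$.
\item If $I$ is rigid and $I(M\setminus\Sigma)\subset\Lambda$, every limit of $v^\sigma$ is a mono-modal geodesic.
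\item Suppose that $I(M\setminus\Sigma)\not\subset\Lambda$, and that $V$ and $S$ contain the smooth compactly supported fields. Then for all $\lambda,\beta$ there is a contrast change $\eta^*$ such that, with $\phi^*=\Id$, no limit of $v^\sigma$ is the mono-modal geodesic $v=0$.
\end{enumerate}
\end{theo}

The inclusion in (2) holds, for example, on the open set of images for which some directional derivative has no zero on each $\overline U_k$. Indeed, a level set of such an image cannot be a compact hypersurface inside $U_k$.

\begin{proof}
Call $(v,s)$ \emph{exact} if $\eta^s\circ I\circ(\phi^v)^{-1}=\eta^*\circ I\circ(\phi^*)^{-1}$. For every exact pair,
$$\mathcal J_\sigma(v^\sigma,s^\sigma)\le\mathcal E(v,s)+o(1).$$
So the minimizers are bounded, and their transformed templates are within $C\sigma$ of $\eta^*\circ I\circ(\phi^*)^{-1}$. This gives (1). It also shows that a weak limit of minimizers is exact, that it minimizes $\mathcal E$ among exact pairs, and that the energies converge. The convergence is therefore strong.

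(2) By rigidity, an exact pair has $\eta^s=\eta^*$ on $\Lambda$, hence on the range of $I$. So a pair is exact if and only if $\eta^s=\eta^*$ on this range and $I\circ(\phi^v)^{-1}=I\circ(\phi^*)^{-1}$. The first constraint involves only $s$ and the second only $v$. The minimization of $\mathcal E$ thus splits into two independent problems.

(3) Each interval $I(\overline U_k)$ meets $\Lambda$, so one of them contains an open interval disjoint from $\Lambda$. Take $s_0$ and $v_0$ as in \eqref{imitate} for this interval, with flows $\eta_t$ and $\phi_t$. Let $e(t)$ be the infimum of $\mathcal E(0,s)$ over the fields such that $\eta^s=\eta_t$ on the range of $I$. Then $e(0)=0$ and $e(1)>0$. Suppose that for each $t\in(0,1]$ the problem with $\eta^*=\eta_t$ and $\phi^*=\Id$ has an optimal exact pair of the form $(0,s)$. Since $\eta_t\circ I=\eta_{t'}\circ I\circ\phi_{t'-t}^{-1}$, optimality gives
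$$e(t)\le e(t')+\frac\lambda2(t-t')^2\|v_0\|_V^2\qquad(0\le t'<t\le1).$$
Summing over a subdivision of $[0,1]$ into $m$ equal parts yields $e(1)\le C/m$ for every $m$, a contradiction.
\end{proof}

\section{Conclusion}

For a generic template with smooth closed edges, the contrast is determined on the gray levels which reach an edge or the boundary of the domain. When all gray levels do, the geodesics obtained from \eqref{model} as $\sigma\to0$ carry no trace of the modality. Their momenta can then be compared across acquisition devices. The information is nonlocal, since it is propagated by the dynamics of the diagram, and it can be destroyed by resonances. Our exponent $\kappa$ depends on the template and is not optimized. We have not treated junctions of edges, which the Lipschitz partitions of \cite{Via} allow. We also do not know whether the stable images contain an open dense set.

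\section{Proof of the lemma}\label{pol}

We keep the notation of Lemma \ref{key} and put $\omega=|u|+|u'|$. Since $u$ vanishes on $E$, the function $\omega$ is bounded by $C$ and is $C$-Lipschitz. On any arc $P$,
\begin{equation}\label{interp}
\max_{\overline P}|u|\le\max_{\partial P}|u|+B|P|^2/8 .
\end{equation}
We lift the circles to lines. We extend each branch to a diffeomorphism of $\R$ such that $|\log T'|\le C_0$ and $|T''/T'|\le C_0$, and we put $D=\exp(8C_0|N|)$. For an interval $J$, let $\hat J$ and $J^*$ be the closed intervals obtained by adding on each side the lengths $|J|/(2D)$ and $|J|/(4D)$ respectively.

The first lemma transports the displacement along the iterates of an arc.

\begin{lm}\label{transport}
Let $J$ be an open arc such that $J_j=T^jJ\subset X$ for $j<k$ and $\sum_{j=0}^k|J_j|\le4|N|$. Let $G_j$ be the composition of the first $j$ extended branches along $J$.
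\begin{enumerate}
\item On $\hat J$ we have $D^{-1}|J_j|/|J|\le G_j'\le D|J_j|/|J|$ and $|G_j''/G_j'|\le C/|J|$, for $j\le k$.
\item Let $\ell=\min_j|J_j|$ and $\eps'=4D^2|N|\eps\ell^{-2}$, and assume $\eps'\le1/4$. For $x\in\overline J$ put
$$z_j(x)=G_j^{-1}hG_j(x),\qquad u_j(x)=|u(G_jx)|/|J_j| .$$
If one of the points $z_j(x)$ lies in $J^*$, then for all $i,j\le k$,
\begin{equation}\label{tr}
u_j(x)\le D^2u_i(x)+\eps',\qquad|hG_k(x)-G_kh(x)|\le\eps'|N| .
\end{equation}
\end{enumerate}
\end{lm}

\begin{proof}
(1) Suppose that $|G_i\hat J|\le2|J_i|$ for $i<j$. The oscillation of $\log G_j'$ on $\hat J$ is then at most $C_0\sum_{i<j}|G_i\hat J|\le\log D$. This gives the bounds on $G'_j$, and these give $|G_j\hat J|\le2|J_j|$, which closes the induction. Moreover $|G_j''/G_j'|\le C_0\sum_{i<j}G_i'\le C/|J|$.

(2) By \eqref{comm}, the images of $z_j$ and $z_{j+1}$ under $G_{j+1}$ differ by at most $\eps$. So $|z_{j+1}-z_j|\le D\eps|J|/\ell$ as long as we stay in $\hat J$. Since $k\le4|N|/\ell$, these steps add up to at most $\eps'|J|/D\le|J|/(4D)$. Starting from the point which lies in $J^*$, we conclude that all the $z_j$ lie in $\hat J$, within $\eps'|J|/D$ of each other. Both inequalities now follow from (1), because $u(G_jx)=G_jz_j-G_jx$ and $z_0=h(x)$.
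\end{proof}

The second lemma is a quantitative form of Kopell's argument. It says that an arc carrying a bump of $u$ cannot shrink much. Put $c_0=1/(4D^4)$.

\begin{lm}\label{kopell}
There are $c_1,\delta_0>0$ with the following property. Let $\delta\le\delta_0$, $\eps\le\delta^4$ and $|u(x_0)|\ge\delta$. Let $J$ be the component of $\{|u|>c_0\delta\}$ which contains $x_0$. If $J_j\subset X$ for $j<k$ and $\sum_{j=0}^k|J_j|\le4|N|$, then $|J_j|\ge c_1\delta$ for all $j\le k$, and $J_k\subset X$.

The proof uses \eqref{comm} only on $J_0,\dots,J_{k-1}$, and it does not use \eqref{dio}.
\end{lm}

\begin{proof}
Let $c_1=4/(BD^2|N|)$. By \eqref{interp}, $|J|\ge c\sqrt\delta$, which settles the case $k=0$. Since $h$ moves the ends of $J$ by $c_0\delta$, it also gives $h(\overline J)\subset J^*$.

By induction we may assume that $\ell\ge e^{-C_0}c_1\delta$. Put $a=\delta/|J|\ge\delta/|N|$. Then $\eps'\le C\delta^2\le c_0a/2$, and \eqref{tr} holds on $\overline J$. It shows that $\max u_k\ge\frac78aD^{-2}$, and that $u_k\le\frac38aD^{-2}$ at the ends of $J$. Applying \eqref{interp} to $J_k$, we get $B|J_k|/8\ge a/(2D^2)$, whence $|J_k|\ge c_1\delta$. Finally $u_k\ge D^{-2}(c_0a-\eps')>0$ on $J$, so $J_k$ does not meet $E$.
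\end{proof}

Next we place the bump inside a tower whose ends hit $E$.

\begin{lm}\label{tower}
Let $\delta$, $\eps$ and $J$ be as in Lemma \ref{kopell}. There is a tower $(K,q)$ of width at least $c_1\delta$ such that $J\subset K$ and $T^qJ\cap J\ne\emptyset$. Each end $b$ of $K$ satisfies $G_jb\in E$ for some $j\le q$.
\end{lm}

\begin{proof}
Let $q\le\infty$ be the first time at which some point of $J$ returns to $J$. Since $T$ is injective, any $q$ consecutive iterates of $J$ are disjoint, as long as they are defined. Lemma \ref{kopell} thus applies successively to all $k\le3q$. The lower bound on the lengths forces $q<\infty$, and $J_j\subset X$ for $j\le3q$.

We code the orbits by the components of $X\cap T^{-1}X$. For a word $w$ of length $m$, the set $[w]$ of points whose itinerary begins with $w$ is empty or an open arc. On it $T^m$ is increasing, with values in one component of $X$. The arc $J$ has a single itinerary of length $3q$. This itinerary has period $q$, because $T^qJ$ meets $J$. We write it $www$.

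The word $w$ is not a proper power. Indeed, suppose $w=v^m$ with $m>1$ and $v$ of length $p$. The map $T^p$ is increasing on the arc $[v]$, which contains $J,T^pJ,\dots,T^{mp}J$. By minimality of $q$, the arc $T^pJ$ lies entirely on one side of $J$. By monotonicity so does $T^{mp}J$, a contradiction.

Put $K=[w]$, $g=T^q$ and $K'=[ww]=K\cap g^{-1}K$. We claim that $K=K'\cup gK'$. Take $z\in gJ$, so that $g^{-1}z$, $z$ and $gz$ are in $K$. Let $x\in K$, say with $x\ge z$. If $gx\le x$, then $gz\le gx\le x$, so $x\in K'$. If $gx>x$, then $g(g^{-1}z)\le x<gx$, so $x\in K\cap gK=gK'$. This proves the claim.

Any $q$ consecutive arcs among the $T^jK'$, $0\le j<2q$, are disjoint. Otherwise $w$ would occur strictly inside $ww$, and would be a proper power. Hence $\sum_{j<q}|T^jK|\le2|N|$, and $(K,q)$ is a tower. Its width is at least $c_1\delta$ because $K\supset J$. Finally, if an end $b$ of $K$ had $G_jb\in X$ for all $j\le q$, it would belong to $[w]$.
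\end{proof}

The main step shows that $\omega$ has the same size, up to powers, on the whole tower. Put $A_1=30(A+2)+4$.

\begin{prop}\label{harnack}
Let $\delta$ be small enough, $\eps\le\delta^{A_1}$ and $|u(x_0)|\ge\delta$. There are a tower $(K,q)$ with $x_0\in K$ and a number $\mu>0$ such that:
\begin{enumerate}
\item the set $\bigcup_j\overline K_j$ meets $E$, and on this set $c\mu^{9(A+2)}\le\omega\le C\mu^{1/2}$;
\item each end $b$ of $K$ satisfies $|u(b)|\le C\eps\delta^{-2}$ and $\dist(b,F)\ge c\delta^{A+2}$.
\end{enumerate}
\end{prop}

\begin{proof}
Take the tower of Lemma \ref{tower}, and apply Lemma \ref{transport} to $K$ with $k=q$. Here $\eps'\le C\eps\delta^{-2}$.

\emph{Step 1: the scale of the tower.} Each end $b$ of $K$ has $z_j(b)=b$ for some $j$. By \eqref{tr}, $u_i(b)\le\eps'$ for all $i$. In particular $h(\overline K)\subset K^*$, so \eqref{tr} holds on all of $\overline K$. Put $\mu=\max u_0\ge\delta/|N|$. Since $\eps'$ is much smaller than $\mu$, we have $c\mu\le\max u_j\le C\mu$ for each $j$. Then \eqref{interp} gives
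$$|K_j|\ge c\mu\qquad(0\le j\le q).$$
In particular $\mu\le C$. On $K_j$ we have $|u|\le C\mu|K_j|$. Taylor's formula with a step $c\sqrt\mu\,|K_j|$ then gives $|u'|\le C\sqrt\mu$. This is the upper bound in (1).

Let $g=G_q$, lifted so that $gK$ meets $K$, and let $d(x)=g(x)-x$. Put $\nu=c_2\mu^{A+2}$. The constant $c_2>0$ is taken small enough for all the inequalities below, and the constants in Steps 2 to 4 do not depend on it. By Lemma \ref{transport}(1) and \eqref{dio},
\begin{gather*}
|K_j|\ge\nu,\qquad\max_{\overline K}|u|\ge\nu,\qquad \nu\le G_j'\le\nu^{-1}\ \text{ and }\ |g''|\le\nu^{-1}\ \text{ on }\hat K,\\
|d|+|d'|\ge\nu\ \text{ and }\ |d|+\dist(\cdot,F)\ge\nu\ \text{ on }\overline K .
\end{gather*}
Put $\eps_1=\eps'|N|$. Since $\nu\ge c\,c_2\delta^{A+2}$, we have $\eps_1\le\delta\nu^{30}$ once $\delta$ is small. At the ends of $K$ we have $|u|\le\eps_1$, and \eqref{tr} gives
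\begin{equation}\label{gh}
\big|u(gx)-\big(g(hx)-g(x)\big)\big|\le\eps_1\qquad(x\in\overline K).
\end{equation}

\emph{Step 2: comparison of $u$ with $d$.} Put $\zeta=\nu^8$ and $\Omega=\{x\in\overline K:|d(x)|\ge\zeta\}$. On $\Omega$ define $r=u/d$ and $\varrho=\min(|r|,1)$. We control $\varrho$ under two kinds of moves.

A \emph{long move} goes from $x$ to $gx$, or back, where both points are in $\Omega$. If it goes from $x'$ to $x''$, then
\begin{equation}\label{long}
\varrho(x'')\le e^{C|x'-x''|/|K|}\big(\varrho(x')+\eps_1/\zeta\big).
\end{equation}
Indeed, by \eqref{gh} and the mean value theorem, $|r(gx)-Qr(x)|\le\eps_1/\zeta$. Here $Q$ is the quotient of two values of $g'$, taken between $x$ and $hx$ and between $x$ and $gx$. By Lemma \ref{transport}(1), $D^{-2}\le Q\le D^2$ and $|\log Q|\le C(1+|r(x)|)|d(x)|/|K|$. If $\varrho(x')=1$ there is nothing to prove. Otherwise $|r(x)|\le2D^2$, and \eqref{long} follows.

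A \emph{short move} goes from $x'$ to $x''$ in $\Omega$, where $|x'-x''|\le4\nu^7$ and $|d|=\zeta$ at one of the two points. Then
\begin{equation}\label{short}
\varrho(x'')\le\varrho(x')+C\nu^4 .
\end{equation}
To see this we may assume $|r(x')|<1$, so that $|u(x')|\le|d(x')|\le5\nu^6$. Inequality \eqref{gh} can be written
$$\big|u(x'+d(x'))-u(x')-d(x'+u(x'))+d(x')\big|\le\eps_1 .$$
Expanding to second order and dividing by $d(x')$, we get $|u'(x')-r(x')d'(x')|\le C\nu^5$. The function $u-r(x')d$ vanishes at $x'$, and its derivative is $C\nu^{-1}$-Lipschitz. Its value at $x''$ is thus $O(\nu^{12})$. Dividing by $|d(x'')|\ge\nu^8$ gives \eqref{short}.

\emph{Step 3: propagation along $K$.} We first show that $\Omega\ne\overline K$. Otherwise $d$ has a constant sign. The arc $J$ contains a point and its image under $g$. So the $g$-orbit of one end of $K$ enters $J$, after at most $|K|/\zeta$ long moves of total length at most $|K|$. At this end $\varrho\le\eps_1/\zeta$. By \eqref{long}, some point of $J$ has $|u|\le C\eps_1/\zeta^2\le C\delta\nu^{14}$. This contradicts $|u|>c_0\delta$ on $J$.

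Call \emph{holes} the components of $\overline K\setminus\Omega$. On a hole $|d'|\ge\nu/2$, so its length is at most $4\nu^7$. Between two consecutive holes $d$ has a critical point, and there $|d|\ge\nu$. Since $|d'|\le\nu^{-1}$, there are at most $C\nu^{-2}$ holes.

Let $P$ be a component of $\Omega$, and $p$ an end of $P$ which borders a hole. Starting from any point of $P$, iterate $g$ or $g^{-1}$ towards $p$ as long as the orbit stays in $P$. Since $|d(p)|=\zeta$ and $g'\ge\nu$, the last point is within $\zeta/\nu=\nu^7$ of $p$. One short move then reaches $p$. An interior hole is also crossed by one short move. So any two points of $\Omega$ are joined by at most $C\nu^{-2}$ short moves, together with at most $2|K|/\zeta$ long moves of total length at most $2|K|$. The exponential factors in \eqref{long} therefore have a bounded product, however many holes there are. We obtain
$$\max_\Omega\varrho\le C\big(\min_\Omega\varrho+\nu^2\big).$$
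Some point of $\Omega$ is within $4\nu^7$ of a maximum point of $|u|$ on $\overline K$. There $|u|\ge\nu/2$ and $|d|\le|N|$, so $\max\varrho\ge c\nu$. Since $\nu$ is small, we conclude that
\begin{equation}\label{lower}
|u|\ge c\nu|d|\quad\text{on }\Omega .
\end{equation}

\emph{Step 4: conclusion.} An end $b$ of $K$ has $|u(b)|\le\nu^{30}$, so it is not in $\Omega$, by \eqref{lower}. Hence $\dist(b,F)\ge\nu/2$, which gives (2).

Let $x\in\overline K$. Since $|d|+|d'|\ge\nu$, there is $x'\in\overline K$ with $|x'-x|\le\nu^6$ and $|d(x')|\ge\nu^7/4$. By \eqref{lower}, $|u(x')|\ge c\nu^8$. By \eqref{tr}, $|u(G_jx')|\ge c\nu^9$. Since $|G_jx'-G_jx|\le\nu^5$, Taylor's formula gives $\omega(G_jx)\ge c\nu^9-B\nu^{10}\ge c\nu^9/2$. This is the lower bound in (1).
\end{proof}

\begin{proof}[Proof of Lemma \ref{key}]
We may assume that $\eps$ is positive and small. Put $\delta=\eps^{1/A_1}$.

We first show that $\omega(p)<\delta^{1/3}$ for $p\in F$. Suppose not. Since $u(p)=0$, we have $|u(x)|\ge\frac12\delta^{1/3}|x-p|$ between $p$ and $x_0=p+c\delta^{1/3}$, and $|u(x_0)|\ge\delta$. The arc $K$ given by Proposition \ref{harnack} contains $x_0$ but not $p$, so it has an end $b\in[p,x_0)$. Then
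$$c\delta^{A+2}\le|b-p|\le2\delta^{-1/3}|u(b)|\le C\delta^{A_1-3},$$
which is false for small $\delta$.

Now let $x$ be any point with $\omega(x)\ge\delta^{1/3}$. Within a distance $c\,\omega(x)$ of $x$ there is a point $x_0$ such that $|u(x_0)|\ge c\,\omega(x)^2\ge\delta$ and $\frac12\omega(x)\le\omega(x_0)\le2\omega(x)$. Put $\kappa_0=1/(18(A+2))$. By Proposition \ref{harnack}(1), there is $p\in E$ with
$$\omega(x)\le C\omega(p)^{\kappa_0},\qquad\omega(p)\le C\omega(x)^{\kappa_0}.$$
So the values of $\omega$ which are at least $\delta^{1/3}$ lie in a union of at most $\#E$ intervals $[a_p,b_p]$, each of which satisfies $b_p\le Ca_p^{\kappa_0^2}$.

On a circle which meets $F$, the continuous function $\omega$ takes a value below $\delta^{1/3}$. If its maximum is larger than $\delta^{1/3}$, it takes all the intermediate values, and our intervals cover $[\delta^{1/3},\max\omega]$. Passing from one interval to the next at most $\#E$ times, we obtain
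$$\max\omega\le C\,\delta^{\kappa_0^{2\#E}/3}.$$
This proves the lemma, with $\kappa=\kappa_0^{2\#E}/(3A_1)$.
\end{proof}

\section{Appendix}

\subsection{Regular images and slides}

\begin{proof}[Proof of Proposition \ref{dense}]
Using one-sided collars of $\Sigma$, any small perturbation of $(I^-,I^+):\Sigma\to\R^2$ is induced by a perturbation of $I$ which depends continuously on it. It is thus enough to work with the traces.

For $n=2$, the immersions with normal crossings whose coordinates are Morse functions form an open dense set \cite{GG}. Hence regular images are dense, and $(I^-,I^+\circ\psi_\theta)$ defines a slide for small $\theta$.

For $n\ge3$ we use the classical description of generic maps from a closed manifold of dimension at least $2$ to the plane \cite{Whi,Lev,GG}. Their only singularities are folds and cusps, in the sense of Whitney, and their restriction to the curve of fold points is an immersion with normal crossings. Such a map is locally onto at regular points, cusps and indefinite folds. So a point of $\partial R$ has one or two preimages, which are definite folds. The image of a neighborhood of a definite fold is locally a curved half-plane. This gives property (2) of regular images. Property (3) holds after almost every small rotation of the plane, by Sard's theorem applied to the tangent direction.

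To construct a slide, consider the displacement $(0,\gamma_2\circ\psi_\theta-\gamma_2)$ on $\Gamma$. It is continuous, and smooth on each closed arc. It extends to a compactly supported smooth map of the plane which depends continuously on $\theta$ and vanishes for $\theta=0$. Indeed, near a corner we straighten the two arcs onto the axes and use an extension of the form $a(x_1)+b(x_2)$, and we then use a partition of unity. Adding the identity gives, for small $\theta$, a diffeomorphism $\Phi_\theta$ of the plane. The traces $\Phi_\theta\circ(I^-,I^+)$ define a slide.
\end{proof}

\subsection{Lifting a contrast change}

\begin{proof}[Proof of Lemma \ref{lift}]
Put $H=\eta_1\times\eta_2$. Then $H\Gamma$ lies within $Ct$ of $\Gamma$. For $n=2$ this follows at once from \eqref{haus}. For $n\ge3$, a ball of radius $Ct$ centered on $H\Gamma$ meets $R$. By the exterior cone property of $R$, it also contains a point at distance more than $t$ from $HR$, and this point is not in $R$. So the ball meets $\Gamma$.

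Let $\mathcal V\subset\Gamma$ be the finite set of \emph{vertices}, namely the corners, the double points, and the points with a horizontal or vertical tangent. We claim that $\dist(Hp,\mathcal V)\le C\sqrt t$ for each $p\in\mathcal V$. Suppose that this distance exceeds $C_2\sqrt t$, with $C_2$ large. By regularity, $\Gamma\cap B(Hp,2\sqrt t)$ lies on a single smooth arc. It is within $Ct$ of a line whose angle with each axis is at least $cC_2\sqrt t$. The arcs of $H\Gamma$ issuing from $Hp$ have bounded curvature, and they stay within $Ct$ of this line over a length $\sqrt t$. Their tangents at $Hp$ therefore make an angle at most $C\sqrt t$ with the line. But $H$ preserves the directions of the axes and distorts angles by a bounded factor. So either one of these tangents is horizontal or vertical, or two of them are uniformly transversal. This contradiction proves the claim.

Let $Z_i$ be the $i$-th projection of $\mathcal V$. The increasing bi-Lipschitz map $\eta_i$ sends the finite set $Z_i$ within $C\sqrt t$ of itself. It thus moves each point of $Z_i$ by at most $C\sqrt t$. Adding multiples of fixed bump functions, we make it fix $Z_i$, and in particular the levels in $Z$. Now $H\Gamma$ lies within $Ct_1$ of $\Gamma$, where $t_1=\sqrt t$.

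Over an interval between consecutive points of $Z_1$, the curve $\Gamma$ is a union of $\frac12$-H\"older graphs $k_1<\dots<k_m$, with $k_{j+1}(a)-k_j(a)\ge c\,\dist(a,Z_1)$. Suppose that $\dist(a,Z_1)\ge t_1^{1/4}$. Each number $\eta_2(k_j(a))$ is within $Ct_1^{1/2}$ of some $k_{j'}(\eta_1a)$. These numbers increase with $j$, by at least $ct_1^{1/4}$ at each step, so $j'=j$. By H\"older continuity,
$$|\eta_2\circ k_j-k_j\circ\eta_1|\le Ct_1^{1/8}$$
on the whole interval. For $x$ in the first copy of $\mathcal C$, this says that the levels of $h\tau x$ and $\tau hx$ differ by at most $Ct^{1/16}$. These two points parametrize points of the same arc of $\Gamma$ between consecutive vertices. On this arc $f$ has a $\frac12$-H\"older inverse, and \eqref{commtau} follows. It then holds on the second copy too, because $\tau$ is a smooth involution.

It remains to bound $\Lip(h')$. Since $\eta_i$ is bi-Lipschitz and fixes $Z$, the points $x$ and $hx$ are at comparable distances from each end of their sheet. Away from the folds the bound is thus clear from $h=f^{-1}\circ\eta_i\circ f$. At a corner of level $z$, both one-sided derivatives of $h$ equal $\eta_i'(z)$. Near a fold we normalize so that $f(x)=x^2$ and $\eta_i(0)=0$. Then $h(x)=x\,m(x^2)$, where $m(a)=\sqrt{\eta_i(a)/a}$. The functions $m$, $1/m$, $m'$ and $am''$ are essentially bounded by $C$. Hence so is $h''=6x\,m'(x^2)+4x^3m''(x^2)$.
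\end{proof}

\begin{thebibliography}{BMTY05}

\bibitem[Arn61]{Arn} V.~I. Arnold. Small denominators I. Mapping the circle onto itself. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 25:21--86, 1961.

\bibitem[BMTY05]{BMTY} M.~F. Beg, M.~I. Miller, A.~Trouv\'e, and L.~Younes. Computing large deformation metric mappings via geodesic flows of diffeomorphisms. \emph{Int. J. Comput. Vis.}, 61:139--157, 2005.

\bibitem[BT22]{BT} P.~Berk and F.~Trujillo. Rigidity for piece-wise smooth circle maps and certain GIETs. arXiv:2210.14886, 2022.

\bibitem[CP17]{CP} A.~Chakraborty and V.~M. Panaretos. Functional registration and local variations: identifiability, rank, and tuning. arXiv:1702.03556, 2017.

\bibitem[Duf77]{Duf} J.-P. Dufour. Sur la stabilit\'e des diagrammes d'applications diff\'erentiables. \emph{Ann. Sci. \'Ecole Norm. Sup.}, 10:153--174, 1977.

\bibitem[GG73]{GG} M.~Golubitsky and V.~Guillemin. \emph{Stable mappings and their singularities}. Springer, 1973.

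\bibitem[Joh41]{Joh} F.~John. The Dirichlet problem for a hyperbolic equation. \emph{Amer. J. Math.}, 63:141--154, 1941.

\bibitem[KH07]{KH} V.~Kaloshin and B.~Hunt. Stretched exponential estimates on growth of the number of periodic points for prevalent diffeomorphisms I. \emph{Ann. of Math.}, 165:89--170, 2007.

\bibitem[Kop70]{Kop} N.~Kopell. Commuting diffeomorphisms. In \emph{Global Analysis}, Proc. Sympos. Pure Math. 14, pages 165--184. AMS, 1970.

\bibitem[Lev65]{Lev} H.~Levine. Elimination of cusps. \emph{Topology}, 3, suppl. 2:263--296, 1965.

\bibitem[MMY12]{MMY} S.~Marmi, P.~Moussa, and J.-C. Yoccoz. Linearization of generalized interval exchange maps. \emph{Ann. of Math.}, 176:1583--1646, 2012.

\bibitem[NT20]{NT} A.~Nogueira and S.~Troubetzkoy. Chess billiards. arXiv:2007.14773, 2020.

\bibitem[Sch63]{Sch} A.~J. Schwartz. A generalization of a Poincar\'e--Bendixson theorem to closed two-dimensional manifolds. \emph{Amer. J. Math.}, 85:453--458, 1963.

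\bibitem[Tsu92]{Tsu} M.~Tsujii. Rotation number and one-parameter families of circle diffeomorphisms. \emph{Ergodic Theory Dynam. Systems}, 12:359--363, 1992.

\bibitem[TY05]{TY} A.~Trouv\'e and L.~Younes. Local geometry of deformable templates. \emph{SIAM J. Math. Anal.}, 37:17--59, 2005.

\bibitem[Via08]{Via} F.-X. Vialard. Hamiltonian approach to geodesic image matching. arXiv:0801.2095, 2008.

\bibitem[VMYT04]{VMYT} M.~Vaillant, M.~I. Miller, L.~Younes, and A.~Trouv\'e. Statistics on diffeomorphisms via tangent space representations. \emph{NeuroImage}, 23:S161--S169, 2004.

\bibitem[VS09]{VS} F.-X. Vialard and F.~Santambrogio. Extension to BV functions of the large deformation diffeomorphisms matching approach. \emph{C. R. Math. Acad. Sci. Paris}, 347:27--32, 2009.

\bibitem[Whi55]{Whi} H.~Whitney. On singularities of mappings of Euclidean spaces I. Mappings of the plane into the plane. \emph{Ann. of Math.}, 62:374--410, 1955.

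\bibitem[You10]{You} L.~Younes. \emph{Shapes and diffeomorphisms}. Springer, 2010.

\end{thebibliography}
\end{document}
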